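# All Facets of the Sequential Knapsack Polytope, with a Polymatroid on Each Weight Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Weismantel described the convex hull of the bounded integer knapsack set with divisible weights by a redundant system of inequalities. We determine the unique minimal description. We do so in a more general model, in which the upper bounds are replaced by an arbitrary integral polymatroid on each set of items of equal weight. The proof rests on a formula for the dimension of the face on which a nonnegative objective is maximized. It follows that an instance with $n$ items has at most $(3n)^n$ facets, and that $(n/128)^n$ facets occur already with 0/1 variables. For 0/1 variables and no side constraints, the worst-case extension complexity is $\Theta(n\log n)$.

**Keywords:** divisible weights, extended formulation, facet, knapsack polytope, minimal description, polymatroid.

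## 1 Introduction

Our subject is the integer program

$$(PSKP)\qquad \begin{aligned}\max\quad&\sum_{i\in N}c_ix_i,\\ &\sum_{i\in N}a_ix_i\le a_0,\\ &\sum_{i\in A}x_i\le\rho_j(A)\quad\text{for }A\subseteq N_j,\ j=1,\dots,k,\\ &x\in\mathbb Z^N_+,\end{aligned}$$

with $N=\{1,\dots,n\}$ and $a_0$ an integer. The weights $a_i$ take $k$ positive integer values $f_1<\dots<f_k$, each dividing the next. The set $N_j$ of items of weight $f_j$ is called *level $j$*. Each $\rho_j$ is a *polymatroid function*: it is integer valued, nondecreasing, submodular and zero on the empty set. After deleting unusable items and rescaling, we may assume that $\rho_j(\{i\})\ge1$ for all $i\in N_j$, that $f_k\le a_0$ and that $f_1=1$. We write $\mathcal P$ for the convex hull of the feasible solutions.

The choice $\rho_j(A)=\sum_{i\in A}s_i$ gives the *sequential knapsack problem* (SKP) with bounds $x_i\le s_i$. Other choices impose generalized upper bounds, nested cardinality constraints or matroid constraints on items of equal weight.

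For (SKP), Pochet and Weismantel [16, Theorem 4.5] proved that $\mathcal P$ is described by nonnegativity and one inductively defined inequality for every subset of the items, every partition of it into blocks and every ordering of the blocks. This system is redundant, and they do not determine which of its members are facets.

Our main result, Theorem 4.3, strengthens theirs in two respects: **it lists exactly the facets, each of them once, and it holds for every instance of (PSKP).** For a single weight and a large capacity, it becomes Edmonds' characterization of the facets of a polymatroid [6].

Knapsack sets with divisible weights have been studied from several sides. Marcotte [14] and Pochet and Wolsey [17] treat unbounded variables. Wolsey and Yaman [20] and Chen and Dai [4] add continuous variables to that case. Complete descriptions for 0/1 variables and two divisible weights are due to Weismantel [19] and Hartmann (see [16, Section 5]). Detti [5] carries the inductive scheme of [16] over to several knapsacks. As far as we know, no earlier work characterizes the facets of (SKP) for an arbitrary number of weights, or describes $\mathcal P$ under polymatroid constraints. For general knapsack polytopes, recognizing a facet is $D^p$-complete [3].

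Two of our ingredients are known. The lists of Section 2 come from the sort-and-group algorithm for (SKP) [10, 18], which for powers of two is the package-merge algorithm of Larmore and Hirschberg [13]. The rule that a coefficient is a marginal value of the lighter items is the inductive rule of [16]. The main new ingredient is the dimension formula of Theorem 4.2.

Section 2 transforms an objective function into a sequence of sorted lists. Section 3 reads off all optimal solutions from these lists. The dimension formula and the facets are the content of Section 4. In Section 5 we bound the number of facets from both sides and determine the worst-case extension complexity of the 0/1 case. Section 6 extends the main theorem to several knapsacks and shows that side constraints linking different weights make the problem NP-hard.

We close this section with notation and standard facts. For a vector $z$ and an index set $A$, we write $z_A$ for the restriction and $z(A)=\sum_{i\in A}z_i$. For a polymatroid function $\rho$ on $E$, let
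$$Q(\rho)=\{z\in\mathbb R^E_+ : z(A)\le\rho(A)\text{ for all }A\subseteq E\}.$$
A point $z\in Q(\rho)$ with $z(E)=\rho(E)$ is a *base*. An element $i$ with $\rho(\{i\})=0$ is a *loop*. A set $A$ is a *flat* if $\rho(A\cup\{i\})>\rho(A)$ for all $i\in E\setminus A$. The minimal nonempty sets $A$ with $\rho(A)+\rho(E\setminus A)=\rho(E)$ are the *components*, and $\rho$ is *connected* if it has only one. The following facts can be found in [6, 7].

**(P1)** For $p=0,\dots,\rho(E)$, the section $\{z\in Q(\rho):z(E)=p\}$ is a nonempty integral polytope. The greedy algorithm maximizes a linear function over it.

**(P2)** A vector $z$ with $z(A)=\rho(A)$ lies in $Q(\rho)$ if and only if $z_A$ is a base of the restriction of $\rho$ to $A$ and $z_{E\setminus A}\in Q(\rho/A)$. Here $(\rho/A)(Y)=\rho(A\cup Y)-\rho(A)$.

**(P3)** The polytope of bases has dimension $|E|$ minus the number of components.

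## 2 A transformation into lists

Put $q_j=f_{j+1}/f_j$ for $j<k$, and $q_k=1$. Expand the capacity as $a_0=\sum_{j=1}^kb_jf_j$ with integers $b_j\ge0$, where $b_j<q_j$ for $j<k$. With $x\in\mathbb Z^N_+$ we associate the numbers

$$t_k=0,\qquad p_j=b_j+q_jt_j,\qquad t_{j-1}=p_j-x(N_j)\qquad(j=k,\dots,1).\tag{2.1}$$

By downward induction, $p_j=\lfloor(a_0-\sum_{h>j}f_hx(N_h))/f_j\rfloor$. So $p_j$ is the room, in units of $f_j$, that the heavier levels leave. The knapsack inequality holds if and only if all $t_j$ are nonnegative.

For $t\in\mathbb Z_+$, let $X_0(t)$ consist of the empty vector, and put
$$X_j(t)=\{(y,z):\ z\in Q(\rho_j)\cap\mathbb Z^{N_j},\ \ t':=b_j+q_jt-z(N_j)\ge0,\ \ y\in X_{j-1}(t')\}.$$
The feasible set of (PSKP) is $X_k(0)$. By induction, $X_j(t)$ grows with $t$ and is closed under lowering positive coordinates by one.

A *list* is an infinite nonincreasing sequence $L(1),L(2),\dots$ of nonnegative numbers, only finitely many of them positive. We write $L[p]=L(1)+\dots+L(p)$.

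**Definition 2.1.** Let $c\in\mathbb R^N_+$. For $v\ge0$ put
$$A_j(v)=\{i\in N_j:c_i>v\},\qquad \bar A_j(v)=\{i\in N_j:c_i\ge v\}.$$
A nonempty set $K=\bar A_j(v)\setminus A_j(v)$ is a *class* of level $j$ and value $v$. We denote by $\rho_K$ the restriction of $\rho_j/A_j(v)$ to $K$, and put $u_K=\rho_K(K)$.

Let $B_1$ be the list of zeros. For $j=1,\dots,k$ we define two lists.

- $L_j$ arises from $B_j$ by inserting, for every class $K$ of level $j$, $u_K$ copies of its value.
- $B_{j+1}$ arises from $L_j$ by deleting the first $b_j$ entries and adding up the rest in consecutive groups of $q_j$. Thus $L_j[b_j+q_jt]=L_j[b_j]+B_{j+1}[t]$.

Finally, put $g(c)=\sum_{j=1}^kL_j[b_j]$.

Let $\mu_j(v)$ and $\bar\mu_j(v)$ count the entries of $B_j$ that are greater than $v$ and at least $v$, respectively. The corresponding counts for $L_j$ are
$$\alpha_j(v)=\mu_j(v)+\rho_j(A_j(v)),\qquad \bar\alpha_j(v)=\bar\mu_j(v)+\rho_j(\bar A_j(v)),$$
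because the numbers $u_K$ telescope. Note that $\bar\mu_j(0)=\bar\alpha_j(0)=\infty$.

**Example 2.2.** We take the running example of [16] in its aggregated form. It has weights $(1,5,30,120,360)$, bounds $(4,68,2,1,1)$ and capacity $396$. Then $(q_1,\dots,q_4)=(5,6,4,3)$ and $(b_1,\dots,b_5)=(1,1,1,0,1)$. For $c=(1,3,6,48,192)$, the positive entries of the lists are as follows.

| $j$ | $B_j$ | $L_j$ |
|---|---|---|
| 1 | none | 1 (4 times) |
| 2 | 3 | 3 (69 times) |
| 3 | 18 (11 times), 6 | 18 (11 times), 6, 6, 6 |
| 4 | 72, 72, 48, 6 | 72, 72, 48, 48, 6 |
| 5 | 192, 54 | 192, 192, 54 |

Hence $g(c)=1+3+18+0+192=214$. ■

## 3 Decomposition of the optimal face

Fix $c\in\mathbb R^N_+$. For $p\in\mathbb Z_+$, let $M_j(p)$ be the set of optimal solutions $(z,t)$ of the one-level problem
$$\max\Big\{\sum_{i\in N_j}c_iz_i+B_j[t]\ :\ z\in Q(\rho_j)\cap\mathbb Z^{N_j},\ t\in\mathbb Z_+,\ z(N_j)+t=p\Big\}.$$

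**Lemma 3.1.** The optimal value of this problem is $L_j[p]$. Let $v=L_j(p+1)$. An integer pair $(z,t)$ belongs to $M_j(p)$ if and only if

(i) $z_K$ is a base of $\rho_K$ for every class $K$ of level $j$ with value greater than $v$;

(ii) $z_K=0$ for every class $K$ of level $j$ with value less than $v$;

(iii) for the possibly empty set $K=\bar A_j(v)\setminus A_j(v)$, we have
$$z_K\in Q(\rho_K),\qquad \mu_j(v)\le t\le\bar\mu_j(v),\qquad z(K)+t-\mu_j(v)=p-\alpha_j(v).$$

**Proof.** The objective value of a feasible pair is
$$\int_0^\infty\big(z(A_j(\theta))+\min\{t,\mu_j(\theta)\}\big)\,d\theta\ \le\ \int_0^\infty\min\{p,\alpha_j(\theta)\}\,d\theta\ =\ L_j[p].$$
The inequality holds pointwise, and both integrands are right-continuous step functions. So the value is $L_j[p]$ exactly when the integrands agree for all $\theta\ge0$.

We have $\alpha_j(v)\le p<\bar\alpha_j(v)$. For $\theta\ge v$, agreement therefore means that $z(A_j(\theta))=\rho_j(A_j(\theta))$ and $t\ge\mu_j(\theta)$. For $\theta<v$, it means that $z$ vanishes outside $A_j(\theta)$ and $t\le\mu_j(\theta)$. By (P2), the feasible pairs with these properties are those satisfying (i)–(iii). Such pairs exist by (P1), since $0\le p-\alpha_j(v)<\bar\alpha_j(v)-\alpha_j(v)$. ■

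Next we fix $t$ and ask for which $p$ it is optimal. With the convention $B_j(0)=\infty$, put
$$\lambda_j(t)=t+\rho_j\big(A_j(B_j(t))\big),\qquad \bar\lambda_j(t)=t+\rho_j\big(\bar A_j(B_j(t+1))\big),\qquad \bar\lambda_j(\infty)=\infty .$$

**Lemma 3.2.** There is a $z$ with $(z,t)\in M_j(p)$ if and only if $\lambda_j(t)\le p\le\bar\lambda_j(t)$.

**Proof.** Let $I$ be the nonincreasing sequence of length $\rho_j(N_j)$ that contains $u_K$ copies of the value of each class $K$ of level $j$. A vector $z$ with $z(N_j)=p-t$ exists when $0\le p-t\le\rho_j(N_j)$. By the greedy algorithm, the best one earns the sum of the first $p-t$ terms of $I$.

Hence $t$ is optimal exactly when these terms, together with the first $t$ entries of $B_j$, are $p$ largest among all the numbers in $I$ and $B_j$. This means that every term of $I$ greater than $B_j(t)$ is taken, and that every term taken is at least $B_j(t+1)$. These are the two stated inequalities. ■

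Let $G_j(t)$ be the maximum of the objective over $X_j(t)$, and let $F_j(t)$ be the set of maximizers.

**Lemma 3.3.** We have $G_j(t)=\sum_{h\le j}L_h[b_h]+B_{j+1}[t]$ and, for $j\ge1$,
$$F_j(t)=\{(y,z):\ (z,t')\in M_j(b_j+q_jt)\text{ and }y\in F_{j-1}(t')\text{ for some }t'\}.$$
In particular, $g(c)=\max\{c^Tx:x\in\mathcal P\}$. Moreover, the maximum of any linear function over $X_j(t)$, with coefficients of any sign, is concave in $t$.

**Proof.** The formula for $G_0$ is trivial. By the definition of $X_j(t)$ and induction, $G_j(t)$ equals $\sum_{h<j}L_h[b_h]$ plus the optimal value of the one-level problem with $p=b_j+q_jt$. This gives the formula for $F_j(t)$, and Lemma 3.1 gives the one for $G_j(t)$.

The function $B_{j+1}[t]$ is concave because $B_{j+1}$ is nonincreasing. Replacing negative objective coefficients by zero does not change the maximum, since $X_j(t)$ is closed under lowering coordinates. ■

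Starting from $O_k=\{0\}$, define for $j=k,\dots,1$

$$\Pi_j=b_j+q_jO_j,\qquad O_{j-1}=\{t:\ (z,t)\in M_j(p)\text{ for some }z\text{ and some }p\in\Pi_j\}.\tag{3.1}$$

By Lemma 3.3, the finite sets $O_j$ and $\Pi_j$ consist of the values that $t_j$ and $p_j$ in (2.1) take on optimal solutions.

**Definition 3.4.** A class of level $j$ and value $v$ is *split* if $\alpha_j(v)<p<\bar\alpha_j(v)$ for some $p\in\Pi_j$. It is *full* if it is not split and $p\ge\bar\alpha_j(v)$ for some $p\in\Pi_j$.

The sets $\Pi_j$ need not be computed. Whether $\Pi_j$ meets an integer interval $[\sigma,\tau]$, where $\tau=\infty$ is allowed, can be decided with two roundings per level.

**Interval test.** If $j=k$, accept when $\sigma\le b_k\le\tau$, and reject otherwise. If $j<k$, put
$$\sigma'=\max\Big\{0,\Big\lceil\frac{\sigma-b_j}{q_j}\Big\rceil\Big\},\qquad \tau'=\Big\lfloor\frac{\tau-b_j}{q_j}\Big\rfloor .$$
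Reject if $\sigma'>\tau'$. Otherwise, continue on level $j+1$ with the interval $[\lambda_{j+1}(\sigma'),\bar\lambda_{j+1}(\tau')]$.

**Lemma 3.5.** The test accepts if and only if $\Pi_j$ meets $[\sigma,\tau]$. In particular, a class of level $j$ and value $v$ is split if and only if the test accepts $[\alpha_j(v)+1,\bar\alpha_j(v)-1]$ on level $j$.

**Proof.** The case $j=k$ is clear. For $j<k$, the set $\Pi_j$ meets $[\sigma,\tau]$ exactly when $O_j$ meets $[\sigma',\tau']$. By Lemma 3.2 and (3.1), this happens exactly when $\Pi_{j+1}$ meets one of the intervals $[\lambda_{j+1}(t),\bar\lambda_{j+1}(t)]$ with $\sigma'\le t\le\tau'$.

These intervals are nonempty, their endpoints increase with $t$, and $\lambda_{j+1}(t+1)\le\bar\lambda_{j+1}(t)+1$. So for $\sigma'\le\tau'$ they cover precisely the integers of $[\lambda_{j+1}(\sigma'),\bar\lambda_{j+1}(\tau')]$. Downward induction on $j$ finishes the proof. ■

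**Example 2.2 continued.** Here
$$\Pi_5=\{1\},\quad\Pi_4=\{0,3\},\quad\Pi_3=\{1,9,13\},\quad\Pi_2=\{7,55,67,73\},\quad\Pi_1=\{1,6,26\}.$$
On levels $5,4,3,2,1$, the open intervals $(\alpha_j(c_j),\bar\alpha_j(c_j))$ are $(0,2)$, $(2,4)$, $(11,14)$, $(0,69)$ and $(0,4)$. All five classes are split. ■

## 4 The facets of the polytope

We keep $c\in\mathbb R^N_+$ fixed and count the linear functions that are constant on its optimal face, one level at a time.

Let $D_j$ be the space of vectors $d$, indexed by $N_1\cup\dots\cup N_j$, such that $d^Ty$ is constant on $F_j(t)$ for each $t\in O_j$. Denote this constant by $\phi_d(t)$. Then $D_0=\{0\}$, and $\dim D_k$ is the codimension of the optimal face.

The following lemma is the key step. It will show that a heavier level never constrains a vector of $D_j$ any further.

**Lemma 4.1.** Let $j<k$, $d\in D_j$ and $v\ge0$. Then $\phi_d$ agrees with an affine function on $O_j\cap[\mu_{j+1}(v),\bar\mu_{j+1}(v)]$.

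**Proof.** The set $O_j$ and the sets $X_j(t)$ are finite. So for all sufficiently small $|\varepsilon|$ and all $t\in O_j$, the maximum of the perturbed objective $c+\varepsilon d$ over $X_j(t)$ is $G_j(t)+\varepsilon\phi_d(t)$. By Lemma 3.3, this is the restriction to $O_j$ of a concave function, for either sign of $\varepsilon$.

On the stated interval, $G_j$ is affine with slope $v$. Therefore both $\phi_d$ and $-\phi_d$ satisfy the concavity inequality for any three points of $O_j$ in that interval. ■

For a class $K$ of level $j$ and value $v$, define its *defect* by

$$\kappa(K)=\begin{cases}\text{the number of loops of }\rho_K&\text{if $K$ is split and $v$ is an entry of }B_j,\\ 1+\text{the number of loops of }\rho_K&\text{if $K$ is split and $v$ is not an entry of }B_j,\\ \text{the number of components of }\rho_K&\text{if $K$ is full},\\ |K|&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** For every $c\in\mathbb R^N_+$, the face of $\mathcal P$ on which $c^Tx$ is maximal has dimension $n-\sum_K\kappa(K)$, where the sum runs over all classes.

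**Proof.** It suffices to show that $\dim D_j-\dim D_{j-1}$ is the sum of the defects on level $j$. Write a vector on the first $j$ levels as $(d,d')$ with $d'\in\mathbb R^{N_j}$. By Lemma 3.3 and (3.1), it lies in $D_j$ if and only if $d\in D_{j-1}$ and

$$d'^Tz+\phi_d(t)\ \text{ is constant on }M_j(p)\text{ for each }p\in\Pi_j.\tag{4.1}$$

We study the linear map $D_j\to D_{j-1}$ that sends $(d,d')$ to $d$.

(i) *The map is onto.* Let $d\in D_{j-1}$. For $v\ge0$, let $\delta(v)$ be the slope of an affine function that agrees with $\phi_d$ on $O_{j-1}\cap[\mu_j(v),\bar\mu_j(v)]$. It exists by Lemma 4.1. Put $d'_i=\delta(c_i)$ for $i\in N_j$.

Take $p\in\Pi_j$, and let $v$ and $K$ be as in Lemma 3.1(iii). On $M_j(p)$, the sum of $z$ over each class other than $K$ is constant, and $t$ stays in $O_{j-1}\cap[\mu_j(v),\bar\mu_j(v)]$. So the function in (4.1) equals $\delta(v)(z(K)+t)$ up to a constant. Since $z(K)+t$ is constant on $M_j(p)$, condition (4.1) holds.

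(ii) *The kernel.* For $d=0$, condition (4.1) says that $d'^Tz$ is constant on each $M_j(p)$ with $p\in\Pi_j$. By Lemma 3.1, the vectors $z$ occurring in $M_j(p)$ form a Cartesian product of sets $Z_K(p)$, one for each class $K$ of level $j$. So the kernel is the direct sum of the spaces
$$V_K=\{d'_K\in\mathbb R^K:\ d'_K\text{ is constant on }Z_K(p)\text{ for each }p\in\Pi_j\}.$$
We show that $\dim V_K=\kappa(K)$. Let $v$ be the value of $K$. If $p\le\alpha_j(v)$, then $Z_K(p)=\{0\}$. If $p\ge\bar\alpha_j(v)$, then $Z_K(p)$ is the set of integer bases of $\rho_K$. By (P1) and (P3), this settles the classes that are not split.

Now let $K$ be split, and take $p\in\Pi_j$ with $\alpha_j(v)<p<\bar\alpha_j(v)$. Put $r=p-\alpha_j(v)$ and $m=\bar\mu_j(v)-\mu_j(v)$, so that $0<r<u_K+m$. Then $Z_K(p)$ is the projection of the set of integer points of
$$\{(z_K,\zeta)\in Q(\rho_K)\times[0,m]\ :\ z(K)+\zeta=r\}.$$
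If $m=\infty$, we may replace it by $r+1$.

The coordinates of loops vanish on this polytope, so $d'_K$ is unrestricted there. Delete these coordinates, and also delete $\zeta$ if $m=0$. What remains of $Q(\rho_K)\times[0,m]$ is a full-dimensional integral polymatroid, on which the coordinate sum ranges from $0$ to $u_K+m$. The hyperplane with coordinate sum $r$ therefore meets its interior. By (P1), the integer points of the section affinely span this hyperplane.

Consequently $d'_K$ is constant on $Z_K(p)$ exactly when $(d'_K,0)$ has equal entries in all remaining coordinates. For $m\ge1$, this says that $d'_K$ is zero on the non-loops. For $m=0$, it says that $d'_K$ is constant on the non-loops, of which there is at least one.

In either case such a vector is also constant on every other set $Z_K(p')$. This is clear for $m\ge1$, and for $m=0$ it holds because $z(K)$ is constant on $Z_K(p')$. Thus $\dim V_K=\kappa(K)$. ■

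We can now prove the main theorem.

**Theorem 4.3.** For every instance of (PSKP), the facets of $\mathcal P$ are induced by the inequalities $x_i\ge0$, $i\in N$, and by the inequalities
$$c^Tx\le g(c),$$
where $c$ ranges over the nonzero vectors in $\mathbb Z^N_+$ with the following four properties.

(a) On the lightest level $\ell$ on which $c$ does not vanish, $c$ is the incidence vector of a set $S\subseteq N_\ell$.

(b) For $j>\ell$ and $i\in N_j$, the coefficient $c_i$ is an entry of $B_j$.

(c) For all $j$ and all $v\ge0$, the set $A_j(v)$ is a flat of $\rho_j$.

(d) Every class other than $S$ is split. The class $S$ is split, or the restriction of $\rho_\ell$ to $S$ is connected.

Different inequalities in this list induce different facets. The list is thus the unique minimal description of $\mathcal P$, up to positive scaling.

**Proof.** The origin and the unit vectors are feasible. So $\mathcal P$ is full-dimensional, and each inequality $x_i\ge0$ induces a facet. If $c_i<0$, every maximizer of $c^Tx$ has $x_i=0$. Hence every other facet is induced by $c^Tx\le g(c)$ for some nonzero $c\ge0$. By Theorem 4.2, such a vector gives a facet exactly when its defects sum to one.

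We use two observations. First, $\kappa(K)=0$ if and only if $K$ is split, $\rho_K$ has no loops, and the value of $K$ is an entry of $B_j$.

Second, (c) holds if and only if no $\rho_K$ has a loop. Indeed, an item $i\in N_j$ is a non-loop of its class exactly when adding it to $A_j(c_i)$ raises $\rho_j$, and this follows from (c). Conversely, if $i\notin A_j(v)$, then $A_j(v)\subseteq A_j(c_i)$. So, by submodularity, a non-loop $i$ also raises the value of $\rho_j$ at $A_j(v)$.

*Necessity.* Suppose that the defects sum to one, and let $\ell$ be the lightest level on which $c$ does not vanish. The list $B_\ell$ is zero, so every class of level $\ell$ with positive value has positive defect. Hence there is exactly one such class $S$. It has $\kappa(S)=1$, and all other classes have defect zero. After scaling, (a) holds.

The first observation gives (b) and the first sentence of (d). From (a) and (b), by induction over the levels, $c$ and all lists are integral. The function $\rho_S$ is the restriction of $\rho_\ell$ to $S$ and has no loops, so (c) follows from the two observations. If $S$ is not split, then $\kappa(S)=1$ says that $\rho_S$ has one component or that $|S|=1$. In both cases $\rho_S$ is connected.

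*Sufficiency.* Assume (a)–(d). Zero is an entry of every list, so the observations show that all classes other than $S$ have defect zero. If $S$ is split or full, then $\kappa(S)=1$ by (d), and we have a facet.

Suppose that $S$ is neither split nor full. Then $\dim D_k=\kappa(S)=|S|$, and $x_S=0$ on all optimal solutions. So $D_k$ is precisely the space of vectors supported on $S$. As $c\in D_k$, we get $g(c)=0$. This is impossible, since $c\neq0$ and the unit vectors are feasible.

Finally, two different vectors satisfying (a) are not positive multiples of each other, so they induce different facets. ■

For (SKP), condition (c) always holds, and the restriction to $S$ is connected only if $|S|=1$. This gives the minimal form of the theorem of Pochet and Weismantel.

**Corollary 4.4.** Apart from nonnegativity, the facets of the sequential knapsack polytope are in one-to-one correspondence with the vectors $c$ that satisfy (a) and (b) and all of whose classes are split. The only exception to the last requirement is that $S$ need not be split when $|S|=1$. ■

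**Example 2.2 continued.** The vector $c=(1,3,6,48,192)$ satisfies (a) and (b), and all its classes are split. So $c^Tx\le214$ induces a facet.

The system of [16] also contains the inequality
$$x_1+3x_2+6x_3+72x_4+216x_5\le238,$$
which comes from singleton blocks in the order $1,5,4,2,3$. It satisfies (a) and (b) as well. But now $\Pi_4=\{0,3\}$ misses the interval $(0,3)$ of item 4, and $\Pi_3=\{1,9\}$ misses the interval $(11,14)$ of item 3. The defects on levels $1,\dots,5$ are $1,0,1,1,0$, so the face has dimension two. ■

## 5 The size of the description

We first bound the number of facets independently of the weights, the capacity and the polymatroids.

**Theorem 5.1.** For every instance of (PSKP), the polytope $\mathcal P$ has at most $(3n)^n$ facets.

**Proof.** Call $p$ a *descent* of a list $L$ if $L(p)>L(p+1)$. Let $\omega(L)$ be the least number of triples of consecutive integers that cover the descents. Covering greedily from the left, we may take the triples disjoint. Let $c$ satisfy (a) and (b). Then $\omega(L_\ell)=1$.

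Let $j<k$. If $t$ is a descent of $B_{j+1}$, then $L_j$ has a descent $p$ with $|p-b_j-q_jt|<q_j$. As $p$ runs through one triple, these $t$ lie in an open interval of length $2+2/q_j\le3$, which contains at most three integers. Hence $\omega(B_{j+1})\le\omega(L_j)$.

For $j>\ell$, condition (b) says that inserting a class lengthens an existing run of equal entries. This shifts the descents from the end of that run onward by a common amount, and so breaks at most one triple in two.

It follows that $\omega(B_j)\le n-1$, so $B_j$ has at most $3n-2$ different entries. Once the coefficients of the lighter levels are fixed, each item therefore has at most $\max\{2,3n-2\}\le 3n-1$ possible coefficients. The number of facets is at most $(3n-1)^n+n\le(3n)^n$. ■

The proof also shows that, as long as (a) and (b) hold, each list can be stored as $O(n)$ runs. Condition (c) takes $O(n)$ evaluations of the functions $\rho_j$. Splitting is decided by Lemma 3.5, and connectivity by submodular function minimization [7]. So a facet can be recognized with a number of arithmetic operations and evaluations that is polynomial in $n$ alone.

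Theorem 5.1 is tight up to a simply exponential factor. For general 0/1 polytopes, Castillo and Ferroni [2] obtain the larger count $(n-\lceil2\log_2n\rceil-1)!$ for $n\ge10$, and Huffman polytopes have $2^{\Omega(n\log n)}$ facets [15]. The point of the next theorem is that this order of growth occurs within (SKP).

**Theorem 5.2.** For every $n$ there is an instance of (SKP) with $n$ binary variables and $a_0\le n^3$ whose polytope has at least $(n/128)^n$ facets.

**Proof.** We may assume $n>128$. Choose $M=2^H$ with $4M-1\le n<8M-1$. Write
$$n-(4M-1)=\sum_{i=0}^{H-1}(w_i-1)2^i,\qquad w_i\in\{1,2\}\text{ for }i<H-1,\qquad 1\le w_{H-1}\le8 .$$
We build the levels and a vector $c$ together, with all $b_j=1$. For $j\ge2$, the positive entries $v_1>v_2>\cdots$ of $B_j$ will be pairwise different.

*First level.* Take two items with coefficient $1$, and $q_1=2$. Then $B_2$ has one positive entry.

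*Doubling levels*, for $i=0,\dots,H-1$. The list $B_j$ has $m=2^i$ positive entries. Take three items with coefficient $v_r$ for each $r\le m$, and $q_j=2$. Then $B_{j+1}$ has the $2m$ positive entries
$$2v_1,\ v_1+v_2,\ 2v_2,\ \dots,\ 2v_m,\ v_m .$$

*Halving levels*, for $i=H-1,\dots,0$. The list $B_j$ has $2m$ positive entries, where $m=2^i$. Take $w_i$ items with coefficient $v_{2r-1}$ for each $r\le m$, and $q_j=w_i+2$. Then $B_{j+1}$ has the $m$ positive entries $w_iv_{2r-1}+v_{2r}+v_{2r+1}$, where $v_{2m+1}=0$.

*Last level.* The list $B_k$ has one positive entry. Take one item with this coefficient.

There are $3+\sum_i(3+w_i)2^i=n$ items. Also $a_0<2f_k\le10M^3\le n^3$. Conditions (a) and (b) hold by construction.

We show by downward induction that all classes of level $j\ge2$ are split, and that $O_{j-1}$ contains every nonnegative integer smaller than the number of positive entries of $B_j$. Each step uses Lemma 3.1(iii).

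- On the last level, $p=1$ splits the class, and $O_{k-1}=\{0,1\}$.
- On a halving level, $r-1\in O_j$ for $r\le m$. The number $p=1+(r-1)q_j$ equals $\alpha_j(v_{2r-1})+1$. It splits the class of value $v_{2r-1}$ and puts $2r-2$ and $2r-1$ into $O_{j-1}$.
- On a doubling level, $2r-2\in O_j$ for $r\le m$. The number $p=4r-3$ equals $\alpha_j(v_r)+1$. It splits the class of value $v_r$ and puts $r-1$ and $r$ into $O_{j-1}$.

Finally, $0\in O_1$, so $p=1$ splits the class of the first level. By Corollary 4.4, $c$ gives a facet.

By symmetry, so does every rearrangement of $c$ within the levels. A level with $m$ classes of $w$ items each has at least $(m!)^w\ge(m/e)^{mw}$ different rearrangements. We have
$$\sum_i(3+w_i)2^i(H-1-i)\le5M,\qquad n/8<M\le(n+1)/4 .$$
So the number of facets is at least
$$\prod_{i=0}^{H-1}\Big(\frac{2^i}{e}\Big)^{(3+w_i)2^i}\ \ge\ \Big(\frac M{2e}\Big)^{n-3}2^{-5M}\ \ge\ \Big(\frac n{44}\Big)^{n-3}2^{-5(n+1)/4}.$$
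Since $44\cdot2^{5/4}<105$, the right hand side exceeds $(n/128)^n$ for $n>128$. ■

Additional variables shrink the description to the logarithm of this size. The upper bound below applies to our lists the sorting-network technique of Goemans [9], which Kaibel and Pashkovich [11] used in a similar way for Huffman polytopes.

**Theorem 5.3.** For every instance of (SKP) with binary variables, $\mathcal P$ is a projection of a polyhedron defined by $O(n\log n)$ inequalities. For the instances of Theorem 5.2, at least $n\log_2(n/128)$ inequalities are necessary.

**Proof.** A projection of a polyhedron with $r$ inequalities has at most $2^r$ nonempty faces [9]. This gives the lower bound.

For the upper bound, put $m_1=0$, $\nu_j=|N_j|+m_j$ and $m_{j+1}=\lceil\max\{0,\nu_j-b_j\}/q_j\rceil$. For $c\ge0$, the lists $B_j$ and $L_j$ have at most $m_j$ and $\nu_j$ positive entries, respectively. Since $m_{j+1}\le(\nu_j+1)/2$ for $j<k$, we have $\sum_j\nu_j\le3n$.

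Introduce variables $y^j\in\mathbb R^{m_j}$ for $j\le k$, and put $y^{k+1}=0$. For each $j$, feed $(x_{N_j},y^j)$ into a network that sorts $\nu_j$ numbers into nonincreasing order. There is one with $O(\nu_j\log\nu_j)$ comparators [1]. Represent a comparator with inputs $\xi_1,\xi_2$ and outputs $\eta_1,\eta_2$ by
$$\eta_1+\eta_2=\xi_1+\xi_2,\qquad\eta_1\ge\xi_1,\qquad\eta_1\ge\xi_2 .$$
Require output number $p$ of the network to be at most $1$ if $p\le b_j$, and at most $y^{j+1}_{\lceil(p-b_j)/q_j\rceil}$ otherwise. Add $x\ge0$.

A feasible 0/1 vector $x$ extends to a solution of this system. Let $y^j$ have ones in its first $\min\{t_{j-1},m_j\}$ positions and zeros elsewhere, and let the comparators act as usual. By (2.1), network $j$ receives at most $p_j=b_j+q_jt_j$ ones, so its outputs obey the bounds.

Conversely, take a solution of the system and a vector $c\ge0$. For any numbers $\gamma_1,\gamma_2$, each comparator satisfies
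$$\gamma_1\xi_1+\gamma_2\xi_2\le\max\{\gamma_1,\gamma_2\}\,\eta_1+\min\{\gamma_1,\gamma_2\}\,\eta_2 .$$
Pass the coefficients $c_{N_j}$ and $B_j(1),\dots,B_j(m_j)$ through network $j$. They come out as $L_j(1),\dots,L_j(\nu_j)$, so
$$\sum_{i\in N_j}c_ix_i+\sum_tB_j(t)\,y^j_t\ \le\ L_j[b_j]+\sum_tB_{j+1}(t)\,y^{j+1}_t .$$
Summing over $j$ gives $c^Tx\le g(c)$. Hence $x\in\mathcal P$. ■

## 6 Extensions

Suppose that there are several knapsacks, with integer capacities $\beta_1,\dots,\beta_m$ and $\max_r\beta_r\ge f_k$. Let $x_i$ be the total number of packed copies of item $i$, still subject to the polymatroid constraints. Put $C_j=\sum_r\lfloor\beta_r/f_j\rfloor$.

**Corollary 6.1.** Theorems 4.2, 4.3 and 5.1 hold for the convex hull of the packable vectors $x$, with $b_k=C_k$ and $b_j=C_j-q_jC_{j+1}$ for $j<k$.

**Proof.** Pack the items in order of decreasing weight. However the levels above $j$ have been placed, divisibility leaves room for exactly $C_j-\sum_{h>j}(f_h/f_j)x(N_h)$ items of weight $f_j$. This is the number $p_j$ of (2.1). So $x$ is packable if and only if all $t_j$ are nonnegative, and the feasible set is again $X_k(0)$. The $b_j$ are nonnegative and the unit vectors are feasible. The condition $b_j<q_j$ was used only to derive (2.1), so the proofs apply unchanged. ■

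On the other hand, it is essential that each side constraint involves only one weight. A routine reduction shows this already for a partition matroid.

**Proposition 6.2.** It is NP-hard to maximize a linear function over the 0/1 vectors that satisfy a knapsack inequality whose weights are powers of $3$, together with constraints $x(E)\le1$ for pairwise disjoint sets $E$ of items.

**Proof.** We reduce from the NP-complete problem of exact cover by 3-sets [8]. Let $T_1,\dots,T_m$ be 3-subsets of a set $U$. For each $r$, create one item of weight $3\cdot9^r$, and one item $(u,r)$ of weight $9^r$ for each $u\in T_r$. Let $a_0=\sum_r3\cdot9^r$, and allow at most one item $(u,r)$ for each $u\in U$. The profit of an item is its weight, increased by $a_0+1$ for the items $(u,r)$.

A solution has profit at least $|U|(a_0+1)+a_0$ exactly when it uses one item for each $u$ and fills the knapsack. The items with index $r$ contribute at most $6\cdot9^r$, so no carries occur in base $9$. Thus the knapsack is filled exactly when, for every $r$, the solution uses either the three items $(u,r)$ or the item of weight $3\cdot9^r$, and nothing else with that index. Such solutions correspond to exact covers. ■

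By a theorem of Karp and Papadimitriou [12], the polytopes of Proposition 6.2 have no complete description whose inequalities can be recognized in NP, unless NP = co-NP. So no analogue of Theorem 4.3 should be expected for side constraints that link different weights arbitrarily.
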